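# A Short Proof of the Convergence Rates of Zeroth-order DS-ADMM

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we give a short, self-contained proof of the convergence rates of the Distributed Stochastic Alternating Direction Method of Multipliers (DS-ADMM) of [1]. For $n$ nodes, dimension $k$ and horizon $T$, these rates are $O(n\sqrt{k\log(2k)/T})$ for convex losses and $O(nk\log(2k)\log T/T)$ for strongly convex losses, with no factor in $k$ when gradients are Lipschitz. One telescoping identity shows that DS-ADMM obeys the regret bound of centralized gradient descent, with the node disagreement as an extra term on the favorable side. Two symmetry arguments then control the nonsmooth gradient estimator. No dual test vector, smoothed objective or external lemma is needed. For the same algorithm and estimators, the proof also removes the factor $\log(2k)$ and gives the per-node guarantees without a spanning tree.**

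## I. Introduction

In many learning tasks the data are spread over a network, and each node can evaluate its own sampled loss but cannot differentiate it. DS-ADMM [1] addresses this setting by feeding finite-difference gradient estimates into a linearized distributed ADMM. The main result of [1], stated in its Theorems 2 and 3, is the middle column of Table I.

| Function Type | Rate in [1] | Rate Proved Here |
|---|---|---|
| Convex | $O(n\sqrt{k\log(2k)/T})$ | same; $O(n\sqrt{k/T})$ with a rescaled stepsize |
| Strongly convex | $O(nk\log(2k)\log T/T)$ | $O(nk\log T/T)$ |
| Convex, Lipschitz gradient | $O(n/\sqrt T)$ | same |
| Strongly convex, Lipschitz gradient | $O(n\log T/T)$ | same |

TABLE I: Guarantees for zeroth-order DS-ADMM.

The original analysis carries a free dual vector and selects it differently for different conclusions. It also imports six lemmas from five papers. The deepest is the moment bound of Duchi et al. [2, Lemma 2], which supplies the dependence on $k$. We prove all the theorems and corollaries of [1] from textbook facts alone. The simplifications are the following:

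- The network enters the main bound through one identity between squared norms. The same bound serves all three choices of gradient and both error metrics.
- The second moment of the nonsmooth estimator is bounded by trapping a difference quotient between two subgradients and using rotation invariance.
- The mean of that estimator is handled by one reflection, so we never introduce a smoothed loss.

Sections II and III recall the problem and the algorithm. Section IV gives a general bound, Section V applies it to the two estimators, and Section VI concludes. The proofs are in the Appendix.

### A. Related Works

We know of no proof of these theorems other than that of [1], which builds on the distributed ADMM of [3] and the stochastic ADMM analyses of [4], [5].

For the network part, the closest work is that of Malitsky [6]. He eliminates the multipliers from the deterministic primal-dual hybrid gradient method and bounds the objective plus a growing quadratic penalty. Our Lemma 1 adapts his idea to linearized losses and varying stepsizes. The passage from that lemma to rates is the usual one for online gradient descent [7], [8].

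For the nonsmooth estimator, the authors of [2] obtained a second moment of order $k\log(2k)$ and left open whether the logarithm is needed. Shamir [9] gave a simpler analysis of order $k$ by concentration of measure, but for a different estimator. Bayandina et al. [10] state a bound of order $k$ for the estimator of [2] with a ball–sphere pair of distributions, arguing by reduction to a one-dimensional worst case. That pair is not one of those used in [1]. We therefore claim the elementary argument, which covers all these pairs, and not the first bound of order $k$. Averaging over rotations that fix a vector also appears in [11] for smooth losses. Our reflection argument replaces the familiar identity between the mean of such an estimator and a smoothed gradient [12].

### B. Notation

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\hat w=w/\|w\|$, and $\Pi_{\mathcal X}$ for projection onto $\mathcal X$. We set $H_T=\sum_{t=1}^T1/t\le\min(1+\log T,\,2\sqrt T)$. The symbol $O(\cdot)$ hides the constants $\alpha,\beta,\sigma,R,L$ defined below. Graph-dependent terms of order $1/T$, which [1] absorbs into $O(\cdot)$, are displayed.

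## II. Problem Setup

The $n$ nodes of a connected undirected graph seek

$$x^*\in\arg\min_{x\in\mathcal X}\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E\,F_i(x;\xi_i),\qquad \mathcal X\subset\mathbb R^k.\tag{1}$$

At time $t$, node $i$ draws a sample $\xi_i(t)$ independently of the past. For $x=(x_1,\dots,x_n)\in\mathcal X^n$, put

$$\Phi(x)=\sum_{i=1}^n\big(f_i(x_i)-f_i(x^*)\big),\qquad \tilde x^*=(x^*,\dots,x^*).$$

Communication uses either the whole graph or, if the optional Step 1 of [1] is run, a spanning tree. For the graph in use, $d_i$ is the degree of node $i$, $N(i)$ consists of $i$ and its neighbors, and $\mathcal L$ is the Laplacian. Let $\lambda$ be the smallest positive eigenvalue of $\mathcal L$ (with $\lambda=\infty$ if $n=1$), and let $Q=\mathcal L\otimes I_k$. Note that $Q\tilde x^*=0$.

## III. The Algorithm: DS-ADMM

Let $D=\mathrm{diag}(d_i+1)$, $A=D^{1/2}\mathcal L$ and $M_i=\sum_jA_{ji}^2$. Starting from $x_i(1)\in\mathcal X$ and $p_i(0)=0$, node $i$ computes

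$$
\begin{aligned}
y_i(t)&=\frac1{d_i+1}\sum_{j\in N(i)}A_{ij}x_j(t),\qquad p_i(t)=p_i(t-1)+cy_i(t),\\
x_i(t+1)&=\Pi_{\mathcal X}\Big\{x_i(t)-\frac{\eta_t}{\alpha}\Big(g_i(t)+\sum_{j\in N(i)}A_{ji}\big(p_j(t)+cy_j(t)\big)\Big)\Big\}.
\end{aligned}\tag{2}
$$

Here $g_i(t)$ is a subgradient of $F_i(\cdot;\xi_i(t))$ at $x_i(t)$, or an estimate of one. The second line is the closed form of the minimization step of [1] for its proximal matrix $G_i(t)=(\alpha-c\eta_tM_i)I_k$.

Let $x(t)$ and $g(t)$ be the stacked vectors. The output is $\bar x=\frac1T\sum_{t=1}^Tx(t)$. Put $q_t=Qx(t)$ and $r_t=q_1+\dots+q_t$. Since $A^{\top}D^{-1}A=\mathcal L^2$, the recursion (2) reads

$$x(t+1)=\Pi_{\mathcal X^n}\Big\{x(t)-\frac{\eta_t}\alpha\big(g(t)+cQ(r_t+q_t)\big)\Big\}.\tag{3}$$

## IV. Convergence Rates of DS-ADMM: A Preliminary Result

The assumptions are numbered as in [1].

**Assumption 1.** *$c>0$, and $G_i(t)\succeq I_k$, that is, $c\eta_tM_i\le\alpha-1$, for all $i$ and $t$.*

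**Assumption 2.** *$\mathcal X$ is convex and compact, with diameter at most $R$.*

**Assumption 3.** *Every $F_i(\cdot;\xi_i)$ is convex and $\beta$-Lipschitz.*

**Assumption 4.** *Every $F_i(\cdot;\xi_i)$ is $\sigma$-strongly convex on $\mathcal X$, where $\sigma>0$.*

When Assumption 4 is not imposed, we set $\sigma=0$.

**Remark 1.** *The estimators evaluate $F_i$ outside $\mathcal X$. Let $\mathcal Y$ be the convex hull of $\mathcal X$ and all points that the estimator in use can query from a point of $\mathcal X$. Assumption 3, and Assumption 5 below, are understood on $\mathcal Y$. They are written on $\mathcal X$ in [1], but the proofs there use them at the query points. Some such reading is forced: if $\mathcal X$ is a segment in the plane, the estimator (7) almost surely never sees a value on $\mathcal X$. Also as in [1], exact subgradients are taken to have norm at most $\beta$.*

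We isolate what the proof needs from the directions $g_i(t)$. Let $\mathbb E_t$ be the expectation given everything drawn before time $t$.

**Definition 1.** *The directions are $(S,\delta,\sigma)$-admissible if there is a constant $\kappa\in[1,3]$ such that, for all $i$, $t$ and $y\in\mathcal X$, we have $\mathbb E_t\|g_i(t)\|^2\le S^2$ and*

$$\frac1\kappa\big\langle\mathbb E_tg_i(t),\,x_i(t)-y\big\rangle\ge f_i(x_i(t))-f_i(y)+\frac\sigma2\|x_i(t)-y\|^2-\frac\delta t.\tag{4}$$

We bound the quantity

$$\mathcal E_T=\mathbb E\Big[\Phi(\bar x)+\frac{cT}6\|Q\bar x\|^2\Big].\tag{5}$$

The metric of [1] is $\mathbb E[\Phi(\bar x)+\|Q\bar x\|^2]$, which is at most $\mathcal E_T$ once $T\ge6/c$. For smaller $T$ it is at most $\mathcal E_T+6nR^2\|\mathcal L\|^2/(cT)$, because $\|Q\bar x\|^2\le nR^2\|\mathcal L\|^2$. Hence each rate for $\mathcal E_T$ gives the corresponding theorem of [1].

**Theorem 1.** *Let Assumptions 1–3 hold and let the directions be $(S,\delta,\sigma)$-admissible.*

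*(a) If $\eta_t=\eta/\sqrt t$, then*
$$\mathcal E_T\le\frac n{\sqrt T}\Big(\frac{\alpha R^2}{2\eta}+\eta S^2+2\delta\Big).$$

*(b) If $\sigma>0$ and $\eta_t=\alpha/(\sigma t)$, then*
$$\mathcal E_T\le\frac{nH_T}T\Big(\frac{\alpha S^2}{2\sigma}+\delta\Big).$$

*Proof.* See Appendix A. □

Exact subgradients are $(\beta,0,\sigma)$-admissible with $\kappa=1$. This gives the first-order rates $O(n/\sqrt T)$ and $O(n\log T/T)$ of [1, Theorem 1].

The growing weight in (5) also controls the output of each single node.

**Corollary 1.** *Under Assumptions 2 and 3, with or without Step 1, every node $j$ satisfies*

$$\mathbb E\sum_{i=1}^n\big(f_i(\bar x_j)-f_i(x^*)\big)\le\mathcal E_T+\frac{6n^2\beta^2}{c\lambda^2T}.$$

*Proof.* See Appendix B. □

Together with Theorems 1–3, this yields Corollaries 1–3 of [1]. The last term takes the place of the graph-dependent term $C'/T$ in their proof.

## V. Convergence Rates of DS-ADMM: The Two Gradient Estimators

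### A. Estimator for Lipschitz Gradients

**Assumption 5.** *$\nabla F_i(\cdot;\xi_i)$ is $L(\xi_i)$-Lipschitz, and $\mathbb E L(\xi_i)^2\le L^2$ for all $i$.*

Write $F=F_i(\cdot;\xi_i(t))$, and let $e_1,\dots,e_k$ be the standard basis. The coordinate estimator is

$$g_i(t)=\sum_{l=1}^k\frac{F(x_i(t)+u_te_l)-F(x_i(t)-u_te_l)}{2u_t}\,e_l,\qquad u_t=\frac1{nkt}.\tag{6}$$

**Theorem 2.** *Under Assumptions 1–3 and 5, the directions (6) are $(\beta+L,\,LR,\,\sigma)$-admissible. Consequently $\eta_t=1/\sqrt t$ gives $\mathcal E_T=O(n/\sqrt T)$. If Assumption 4 also holds, $\eta_t=\alpha/(\sigma t)$ gives $\mathcal E_T=O(n\log T/T)$.*

*Proof.* See Appendix C. □

### B. Estimator for Nonsmooth Losses

Each node draws fresh independent vectors $\theta\sim\mu_1$ and $z\sim\mu_2$. With $u_{1t}=1/t$ and $u_{2t}=1/(knt)^2$, it uses the estimator of [2],

$$g_i(t)=\frac{F(x_i(t)+u_{1t}\theta+u_{2t}z)-F(x_i(t)+u_{1t}\theta)}{u_{2t}}\,z.\tag{7}$$

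**Assumption 6.** *Every $F_i(\cdot;\xi_i)$ is finite at all points that (7) can query.*

**Assumption 7.** *Either $\mu_1=\mu_2=\mathcal N(0,I_k)$, or $\mu_1=\mu_2$ is uniform on the sphere of radius $\sqrt{k+2}$.*

**Remark 2.** *The pair of spheres is what [1] assumes, whereas [2] uses a solid ball for $\mu_1$. On this sphere $\mathbb E zz^{\top}=\frac{k+2}kI_k$, which is the reason for $\kappa$ in Definition 1. Our proof covers Assumption 7 as written and all three pairs of [2].*

**Theorem 3.** *Under Assumptions 1–3, 6 and 7, the directions (7) are $(S,\delta,0)$-admissible with $S^2=17k\beta^2$ and $\delta=14\beta\sqrt k$.*

*(a) The stepsize $\eta_t=1/\sqrt{k\log(2k)t}$ gives $\mathcal E_T=O(n\sqrt{k\log(2k)/T})$, and $\eta_t=1/\sqrt{kt}$ gives $\mathcal E_T=O(n\sqrt{k/T})$.*

*(b) If Assumption 4 holds on $\mathcal Y$, then $\eta_t=\alpha/(\sigma t)$ gives $\mathcal E_T=O(nk\log T/T)$.*

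*(c) If Assumption 4 holds only on $\mathcal X$, the same stepsize gives*
$$\mathcal E_T\le O(nk\log T/T)+\frac{3n\beta^2}{2c\lambda^2T}.$$

*Proof.* See Appendices D and E. □

The argument in [1] treats the smoothed loss as $\sigma$-strongly convex, which is justified in the setting of (b). For Gaussian perturbations that setting is empty, since no function is both Lipschitz and strongly convex on $\mathbb R^k$. Part (c) closes this gap and proves the rate under Assumption 4 as stated.

## VI. Conclusion

The guarantees of DS-ADMM follow from one pathwise inequality and two properties of the search directions. For the nonsmooth estimator, both properties come from convexity and orthogonal symmetry. The resulting proof has explicit constants, and it shows that neither the factor $\log(2k)$ nor the spanning tree is needed for the rates.

## Appendix

### A. Proof of Theorem 1

Put $\rho_t=\|x(t)-\tilde x^*\|$ and $\gamma_t=\frac\alpha2\big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\big)$, with $1/\eta_0=0$.

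**Lemma 1.** *Under Assumptions 1 and 2, for arbitrary vectors $g(t)$, the iterates (3) satisfy*

$$\sum_{t=1}^T\langle g(t),x(t)-\tilde x^*\rangle+\frac{cT^2}2\|Q\bar x\|^2\le\sum_{t=1}^T\Big(\gamma_t\rho_t^2+\frac{\eta_t}2\|g(t)\|^2\Big).$$

*Proof.* Let $\Delta=x(t+1)-x(t)$. The projection in (3) gives

$$\Big\langle g(t)+cQ(r_t+q_t)+\frac\alpha{\eta_t}\Delta,\ x(t+1)-\tilde x^*\Big\rangle\le0.\tag{8}$$

The claim does not involve $x(T+1)$, so we redefine $x(T+1)=\tilde x^*$. Then (8) holds trivially for $t=T$, and $\rho_{T+1}=0$ and $r_{T+1}=TQ\bar x$.

Since $Q\tilde x^*=0$, inequality (8) is the same as

$$\langle g(t),x(t)-\tilde x^*\rangle+c\langle r_t+q_t,q_{t+1}\rangle\le-\langle g(t),\Delta\rangle+\frac\alpha{2\eta_t}\big(\rho_t^2-\rho_{t+1}^2-\|\Delta\|^2\big).$$

We have $-\langle g(t),\Delta\rangle\le\frac{\eta_t}2\|g(t)\|^2+\frac1{2\eta_t}\|\Delta\|^2$. Row $j$ of $\mathcal L$ has at most $d_j+1$ nonzero entries, so Cauchy–Schwarz and Assumption 1 give

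$$c\|q_{t+1}-q_t\|^2\le c\sum_{i,j}(d_j+1)\mathcal L_{ji}^2\|\Delta_i\|^2=c\sum_iM_i\|\Delta_i\|^2\le\frac{\alpha-1}{\eta_t}\|\Delta\|^2.$$

Finally, expanding $r_{t+1}=r_t+q_{t+1}$ shows that

$$2\langle r_t+q_t,q_{t+1}\rangle+\|q_{t+1}-q_t\|^2=\|r_{t+1}\|^2-\|r_t\|^2+\|q_t\|^2.$$

When these are combined, the terms in $\|\Delta\|^2$ cancel and leave

$$\langle g(t),x(t)-\tilde x^*\rangle+\frac c2\big(\|r_{t+1}\|^2-\|r_t\|^2+\|q_t\|^2\big)\le\frac\alpha{2\eta_t}(\rho_t^2-\rho_{t+1}^2)+\frac{\eta_t}2\|g(t)\|^2.$$

Sum over $t\le T$, use $r_1=q_1$, and drop the terms $\|q_t\|^2$ with $t\ge2$. □

For both stepsize rules $\gamma_t\ge0$. Take expectations in Lemma 1 and divide by $\kappa\in[1,3]$. With $v_t=\mathbb E_tg(t)/\kappa$, we get

$$\mathbb E\Big[\sum_{t=1}^T\big(\langle v_t,x(t)-\tilde x^*\rangle-\gamma_t\rho_t^2\big)+\frac{cT^2}6\|Q\bar x\|^2\Big]\le\frac{nS^2}2\sum_{t=1}^T\eta_t.\tag{9}$$

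By (4) with $y=x^*$ and the convexity of $\Phi$,

$$T\mathcal E_T\le\sum_{t=1}^T\Big(\gamma_t-\frac\sigma2\Big)\mathbb E\rho_t^2+\frac{nS^2}2\sum_{t=1}^T\eta_t+n\delta H_T.$$

For (a), use $\rho_t^2\le nR^2$, $\sum\gamma_t=\alpha\sqrt T/(2\eta)$, $\sum\eta_t\le2\eta\sqrt T$ and $H_T\le2\sqrt T$. For (b), use $\gamma_t=\sigma/2$ and $\sum\eta_t=\alpha H_T/\sigma$. □

### B. Proof of Corollary 1

For $x\in\mathcal X^n$, let $x^{\rm av}=\frac1n\sum_ix_i\in\mathcal X$. The kernel of $\mathcal L$ consists of the constant vectors, so $\sum_i\|x_i-x^{\rm av}\|^2\le\|Qx\|^2/\lambda^2$. Hence

$$\sum_i\|x_i-x^{\rm av}\|\le\frac{\sqrt n}\lambda\|Qx\|,\qquad\sum_i\|x_i-x_j\|\le\frac{2n}\lambda\|Qx\|.\tag{10}$$

By Assumption 3 and the arithmetic–geometric mean inequality,

$$\sum_i\big(f_i(\bar x_j)-f_i(\bar x_i)\big)\le\frac{2n\beta}\lambda\|Q\bar x\|\le\frac{cT}6\|Q\bar x\|^2+\frac{6n^2\beta^2}{c\lambda^2T}.$$

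Add $\Phi(\bar x)$ and take expectations. □

### C. Proof of Theorem 2

Coordinate $l$ of (6) is the average of $\partial_lF(x_i(t)+se_l)$ over $|s|\le u_t$. Therefore

$$\|g_i(t)-\nabla F(x_i(t))\|\le\sqrt k\,u_tL(\xi_i(t))\le L(\xi_i(t))/t.$$

Exact gradients are $(\beta,0,\sigma)$-admissible with $\kappa=1$. This error adds at most $L$ to $S$ and at most $LR$ to $\delta$. Theorem 1 now gives the rates. □

### D. Proof of Theorem 3: Admissibility and Parts (a), (b)

Fix $i$, $t$, the past and the sample $\xi_i(t)$. Translate so that $x_i(t)=0$, and write $g,u_1,u_2$ for $g_i(t),u_{1t},u_{2t}$. Note that $u_2\le u_1/k^2$.

Replace $F(w)$ by $\inf_{w'\in\mathcal Y}\{F(w')+\beta\|w-w'\|\}$. This changes nothing on $\mathcal Y$ and makes $F$ convex and $\beta$-Lipschitz on $\mathbb R^k$. Let $h(w)$ be its least-norm subgradient at $w$, so that $\|h(w)\|\le\beta$.

We use only that $\theta$ and $z$ are independent, that their laws are orthogonally invariant, and that each $w\in\{\theta,z\}$ satisfies

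$$\mathbb E\|w\|^2\ge k,\qquad\mathbb E\|w\|^6\le(k+2)^3,\qquad\mathbb E\|w\|^{-2}\le1\ \text{ if }k\ge3.\tag{11}$$

This is clear for spheres of radius $\sqrt{k+2}$ or $\sqrt k$. For the Gaussian, the three moments are $k$, $k(k+2)(k+4)$ and $1/(k-2)$. For the ball of radius $\sqrt{k+2}$, the first is $k$ and the third is $k/(k^2-4)$.

**Second moment.** If $k\le2$, then $\mathbb E\|g\|^2\le\beta^2\mathbb E\|z\|^4\le(k+2)^2\beta^2\le17k\beta^2$. Let $k\ge3$, and put $a=u_1\theta$ and $b=a+u_2z$. Both are nonzero almost surely. By convexity,

$$\langle h(a),z\rangle\le\frac{F(b)-F(a)}{u_2}\le\langle h(b),z\rangle,$$

and so

$$\|g\|^2\le\|z\|^2\langle h(a),z\rangle^2+\|z\|^2\langle h(b),z\rangle^2.\tag{12}$$

Since $z$ is independent of $a$, the first term has mean at most $\beta^2\mathbb E\|z\|^4/k$.

For the second term, observe that $(b,z)$ has the same law as $(Ub,Uz)$ for every orthogonal $U$. Thus, given $b$, $\langle\hat b,z\rangle$ and $\|z\|$, the component of $z$ orthogonal to $b$ is uniform on a centered sphere in the $(k-1)$-dimensional space $b^\perp$. The conditional mean of $\langle h(b),z\rangle^2$ is therefore at most

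$$\beta^2\Big(\frac{\|z\|^2}{k-1}+\langle\hat b,z\rangle^2\Big).$$

Moreover, $\|\hat b-\hat a\|\le2\|b-a\|/\|a\|\le2\|z\|/(k^2\|\theta\|)$, which gives

$$\langle\hat b,z\rangle^2\le2\langle\hat a,z\rangle^2+\frac{8\|z\|^4}{k^4\|\theta\|^2}.$$

Insert these bounds in (12), and use independence and (11):

$$\mathbb E\|g\|^2\le\beta^2\Big[\Big(\frac3k+\frac1{k-1}\Big)(k+2)^2+\frac{8(k+2)^3}{k^4}\Big]\le17k\beta^2.$$

The last step holds because the bracket divided by $k$ is decreasing in $k$ and is below $17$ at $k=3$.

**Mean.** Inequality (4) is trivial for $y=0$, so let $y\in\mathcal X\setminus\{0\}$. Put $\zeta=\langle z,\hat y\rangle$ and $\kappa=\mathbb E\zeta^2=\mathbb E\|z\|^2/k\in[1,3]$. Define

$$z^\pm=z-\zeta\hat y\pm|\zeta|\hat y,\qquad b^\pm=u_1\theta+u_2z^\pm.$$

Given $\theta$ and the mirror pair $z^\pm$, the vector $z$ is equally likely to be either member. Since $b^+-b^-=2u_2|\zeta|\hat y$, convexity gives

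$$\mathbb E\langle g,y\rangle=\|y\|\,\mathbb E\Big[|\zeta|\,\frac{F(b^+)-F(b^-)}{2u_2}\Big]\le\mathbb E\big[\zeta^2\langle h(b^+),y\rangle\big].$$

By convexity again and the Lipschitz property,

$$\langle h(b^+),y\rangle\le F(b^++y)-F(b^+)\le F(y)-F(0)+2\beta\big(u_1\|\theta\|+u_2\|z\|\big).\tag{13}$$

From (11) and $k+2\le3k$, we have $\mathbb E[\zeta^2\|\theta\|]\le\kappa\sqrt{3k}$ and $\mathbb E[\zeta^2\|z\|]=\mathbb E\|z\|^3/k\le3\kappa\sqrt{3k}$. As $u_2\le u_1=1/t$ and $8\sqrt3<14$,

$$\frac1\kappa\,\mathbb E\langle g,y\rangle\le F(y)-F(0)+\frac{14\beta\sqrt k}t.$$

Averaging over the sample proves $(S,\delta,0)$-admissibility, and Theorem 1(a) gives part (a).

If $F$ is $\sigma$-strongly convex on $\mathcal Y$, the first inequality in (13) improves by $\frac\sigma2\|y\|^2$, because $b^+$ and $b^++y$ lie in $\mathcal Y$. The directions are then $(S,\delta,\sigma)$-admissible, and Theorem 1(b) gives part (b). □

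### E. Proof of Theorem 3(c)

We use strong convexity only on the segment from $x(t)$ to $\tilde x^*$. At the points $w_t=\frac34x(t)+\frac14\tilde x^*$ and $m_t=\frac12x(t)+\frac12\tilde x^*$ it gives

$$\Phi(w_t)\le\tfrac34\Phi(x(t))-\tfrac{3\sigma}{32}\rho_t^2,\qquad\Phi(m_t)\le\tfrac12\Phi(x(t))-\tfrac\sigma8\rho_t^2.$$

Apply $(S,\delta,0)$-admissibility with $y$ equal to the blocks of $w_t$:

$$\langle v_t,x(t)-\tilde x^*\rangle+\frac{4n\delta}t\ge4\big(\Phi(x(t))-\Phi(w_t)\big)\ge\tfrac12\Phi(x(t))+\Phi(m_t)+\tfrac\sigma2\rho_t^2.$$

Insert this in (9), where $\gamma_t=\sigma/2$. With $\bar m=\frac12(\bar x+\tilde x^*)$, convexity yields

$$\mathbb E\Big[\tfrac12\Phi(\bar x)+\Phi(\bar m)+\frac{cT}6\|Q\bar x\|^2\Big]\le\frac{nH_T}T\Big(\frac{\alpha S^2}{2\sigma}+4\delta\Big).$$

Since $\sum_if_i(\bar m^{\rm av})\ge\sum_if_i(x^*)$ and $Q\bar m=\frac12Q\bar x$, the first bound in (10) gives

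$$\Phi(\bar m)\ge-\frac{\beta\sqrt n}{2\lambda}\|Q\bar x\|\ge-\frac{cT}{12}\|Q\bar x\|^2-\frac{3n\beta^2}{4c\lambda^2T}.$$

Substituting and multiplying by two, we obtain

$$\mathcal E_T\le\frac{nH_T}T\Big(\frac{\alpha S^2}\sigma+8\delta\Big)+\frac{3n\beta^2}{2c\lambda^2T}.$$

With $S^2=17k\beta^2$ and $\delta=14\beta\sqrt k$, this is part (c). □
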